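\documentclass[letterpaper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of Fixed-Batch Gradient Estimation\\ for Distributionally Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mini-batch gradients are biased in distributionally robust learning (DRL). We determine what the best update computed from a batch of fixed size, of any form, can achieve. An update with the correct mean direction exists if and only if the worst-case distribution is an algebraic function of the data frequencies with a single real branch. No nontrivial ball of a strictly convex $\phi$-divergence admits such an update. For conditional value at risk we find, up to logarithms, the whole tradeoff between batch size, accuracy $\eps$ and gradient noise. The least batch size is of order $\eps^{-1/2}$, against the previous bound of $\eps^{-2}$, but every polynomial improvement on $\eps^{-2}$ costs superpolynomial noise. If the algorithm may also store $k$ numbers, then a spectral risk can be trained exactly by reweighting batches of size $M$ if and only if its distortion function is a spline of degree at most $M$ with at most $k$ knots.
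\end{abstract}

\section{Introduction}

Distributionally robust learning (DRL) replaces the average training loss by its worst case over a set of reweightings of the data. This objective is nonlinear in the data distribution, so stochastic gradient descent (SGD) with the usual mini-batch gradient converges to the wrong model. The known remedies that work only with the model parameters use large batches, either at every step or occasionally. In this paper we ask whether this is forced. Our main contributions are a classification of the formulations that some fixed-batch update solves exactly, and nearly matching bounds on the batch size needed for a prescribed accuracy.

The setting is as follows. A dataset is a finitely supported distribution $P_b$ on a sample space, the main case being the uniform distribution on $N$ examples. Given a loss $l(\theta,\xi)$ and a closed convex set $\Theta\subseteq\Reals^d$, the goal is to solve
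\begin{equation}\label{drl}
R^*=\min_{\theta\in\Theta}R(\theta),\qquad R(\theta)=\sup_{P\in\cP}\E_P[l(\theta,\xi)].
\end{equation}
We consider two families of ambiguity sets $\cP$, both consisting of distributions on the support of $P_b$. The $\phi$-divergence ball of radius $\rho$ is defined by $\E_{P_b}[\phi(dP/dP_b)]\le\rho$, where $\phi\ge0$ is convex and $\phi(1)=0$. Examples are the $\chi^2$ ball, with $\phi(s)=(s-1)^2$, and the Kullback--Leibler ball. The spectral set is defined by $P(A)\le f(P_b(A))$ for all events $A$, where the distortion $f:[0,1]\to[0,1]$ is continuous and concave with $f(0)=0$ and $f(1)=1$. The choice $f(u)=\min\{u/\alpha,1\}$ gives the conditional value at risk (CVaR) at level $\alpha$.

\citet{nd17} solve \eqref{drl} with gradients computed from the whole dataset. \citet{gsw} solve the inner maximization on a subsample, which we call the plug-in estimator, and let the subsample grow to size $N$. \citet{gs20} remove the bias by the multi-level randomization of \citet{giles} and \citet{bg15}, so that all $N$ examples are read with a small probability. \citet{levy} bound the bias of the plug-in objective with batch size $M$ by $O((\alpha M)^{-1/2})$ for CVaR and by $O(\sqrt{(1+\rho)\log M/M})$ for $\chi^2$, and show that these bounds are essentially tight. Accuracy $\eps$ thus calls for batches of about $\eps^{-2}$ examples. \citet{li26} studies the sample complexity of the plug-in value for general $\phi$.

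The negative results on mini-batching in this literature concern one estimator. They also concern bias, although SGD does not need an unbiased gradient: it only needs an update whose mean points the right way. The length of that mean may depend on the unknown dataset, and the update may be nonlinear in the sampled gradients. This freedom matters. Section~\ref{sec:ex} gives an ambiguity set that has no unbiased gradient estimator of any fixed size, but for which a batch of $27$ examples gives the correct mean direction.

We therefore study all fixed-batch updates at once. Theorem~\ref{thm:class} characterizes when an exact one exists and identifies the least batch size. Theorem~\ref{thm:phi} shows that every such update fails for every nontrivial ball of a strictly convex $\phi$-divergence. Batch sizes that grow with the dataset, as in \citet{gs20}, are thus necessary. For CVaR, Theorem~\ref{thm:cvar} shows that the least batch size giving accuracy $\eps$ with noise-to-signal ratio $\Lambda$ is
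\[
\max\big\{\eps^{-1/2},\ \eps^{-2}(\log\Lambda)^{-3}\big\}
\]
up to powers of $\log(1/\eps)$. The upper bound comes from a new estimator. Theorem~\ref{thm:chi} gives a similar lower bound for $\chi^2$. Theorem~\ref{thm:mem} allows auxiliary variables and determines exactly which pairs of batch size and memory suffice for each spectral set.

Several of our tools have earlier sources. That expectations of batch statistics are polynomials in the distribution goes back to \citet{halmos}. \citet{cfmw} combine this fact with real algebraic geometry to bound the number of observations needed to elicit a statistic. Counting sign changes of polynomials is the method of \citet{mp}, and clearing the denominators of the rational approximants of \citet{newman} is the idea of \citet{brs}. Unbiased estimation of polynomial approximants is used by \citet{cl}, among others. For a single observation, \citet{fz} and \citet{fk} determine how many numbers are needed to elicit a finite mixture of CVaRs, which is the closest precedent for Theorem~\ref{thm:mem}. Risk measures defined as batch averages are studied by \citet{dr}. All proofs are collected in the appendix.

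\section{Fixed-Batch DRL Algorithms}\label{sec:algo}

We consider the projected iteration
\begin{equation}\label{sgd}
\theta_{t+1}=\Pi_\Theta\big(\theta_t-\gamma_t\,G(\theta_t;\xi_1,\dots,\xi_M)\big),
\end{equation}
with a fresh batch at each step. Examples are drawn independently from $P_b$ unless we say otherwise. An \emph{$M$-batch rule} is any map $G$, possibly randomized, whose mean $\bar G(\theta)$ is finite. It may be tailored to the ambiguity set and may process the sampled examples in any way, but it has no other access to $P_b$. It is a \emph{reweighting rule} if $G=\sum_jw_j\nabla l(\theta,\xi_j)$, with weights of either sign computed from the sampled losses. The plug-in estimator is a reweighting rule. So is a truncated multi-level estimator, with $M$ equal to the largest batch that it can draw.

\begin{proposition}\label{prop:poly}
Fix $\theta$ and a finite set of possible examples. The mean of an $M$-batch rule is a polynomial of degree at most $M$ in their frequencies. This also holds for sampling without replacement from datasets of a given size $N\ge M$. Conversely, a polynomial of degree at most $M$ in expectations under $P_b$ has an unbiased estimator that uses $M$ examples.
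\end{proposition}

This is classical. The probability of each ordered batch is a polynomial of degree $M$ under either sampling scheme, and each factor of a monomial can be estimated from a separate example. For the quantitative results we use the usual normalization.

\begin{assumption}\label{asm}
The set $\Theta$ has diameter at most $1$, and each $l(\cdot,\xi)$ is convex, takes values in $[0,1]$, and has subgradients $\nabla l$ of norm at most $1$.
\end{assumption}

A rule is \emph{$\eps$-accurate with noise ratio $\Lambda\in[1,\infty]$} if, for every dataset satisfying Assumption~\ref{asm}, every minimizer $\theta^*$, and every $\theta$ with $R(\theta)>R^*+\eps$,
\begin{equation}\label{acc}
\langle\bar G(\theta),\theta-\theta^*\rangle>0
\qquad\text{and}\qquad
\E\|G\|^2\le\Lambda\,\|\bar G(\theta)\|^2 .
\end{equation}
Our lower bounds use only $d=1$, where the first condition says that the mean step moves toward the solution. The ratio $\Lambda$ is the number of batches that must be averaged before this step is visible above the noise. We write $M^*(\eps,\Lambda)$ for the least batch size at which such a rule exists in every dimension.

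We now construct a rule for CVaR. Fix $\alpha\in(0,1/2]$ and let $f_\alpha(u)=\min\{u,\alpha\}$. Constants may depend on $\alpha$. For $\eps\in(0,1/2]$ and an integer $1\le K\le\eps^{-1/2}$, put
\[
\delta=\alpha\eps K/96,\qquad \eta=\alpha\eps/(96K).
\]
We use two approximations of $f_\alpha$, both given explicitly in Section~\ref{app:approx}. The first is a polynomial $H$ of degree $n=O(1/\delta)$, with $|H-f_\alpha|\le\delta$ and $0\le H'\le1$ on $[-1,2]$. We write $H[u,v]=\int_0^1H'(u+s(v-u))\,ds$. The second is a rational function $\tilde f$ of degree $O(\nu)$, where $\nu=\lceil\log^2(2/\eta)\rceil$, with $|\tilde f-f_\alpha|\le\eta$ on $[0,1]$ and with a positive denominator $E$.

Let $Z=l(\theta,\xi)$ and partition $[0,1]$ into bins $I_1,\dots,I_K$ of length $1/K$. Let $m_k=\Prb(Z\in I_k)$, let $u_k$ be the probability that $Z$ lies to the right of $I_k$, and let $v_k=u_k+m_k$. Define
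\begin{gather*}
a_k=\frac{\tilde f(v_k)-\tilde f(u_k)+2\eta}{m_k+4\eta},\qquad A_k=a_km_k,\qquad B_k=m_k-A_k,\\
\lambda_k=\frac{A_kB_k}{(A_k+6\delta)(B_k+6\delta)} .
\end{gather*}
The weight that we would like to give to a loss $z\in I_k$ is
\begin{equation}\label{weight}
w(z)=a_k+\lambda_k\,\Delta(z),\qquad \Delta(z)=H[\Prb(Z>z),\Prb(Z\ge z)]-H[u_k,v_k].
\end{equation}
The term $a_k$ divides the worst-case mass almost exactly among the bins. The second term moves mass upward within each bin. Only one bin contains the $\alpha$-quantile, so the two resolutions $1/K$ and $\delta$ multiply.

Because $w$ is rational in $P_b$, we do not estimate it directly. Instead we multiply it by the positive number
\[
D=\prod_{k=1}^K\big(E(u_k)E(v_k)(m_k+4\eta)\big)^3(A_k+6\delta)(B_k+6\delta),
\]
which is the same for all examples. Then $Da_k$ and $D\lambda_k$ are polynomials in the $u_j$ and $m_j$, of degree at most some $M_0=O(K\nu)$. The factor $D$ changes the speed of the mean motion but not its direction. This gives Algorithm~\ref{alg}.

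\begin{algorithm}[!htp]
\caption{Fixed-Batch Subgradient Descent for CVaR}\label{alg}
{\bf Input}: Step sizes $\gamma_t$; number of bins $K$; block size $M_1\ge n$; initial iterate $\theta_0$.
\begin{algorithmic}[1]
\FOR{$t=0,1,\ldots$}
\STATE Draw one example $\xi$, set $z=l(\theta_t,\xi)$, and find the bin $I_k\ni z$
\STATE From $M_0$ further examples form unbiased estimates $\hat a$ of $Da_k$ and $\hat\lambda$ of $D\lambda_k$
\STATE From $M_1$ further examples form the unbiased estimate $\hat\Delta$ of $\Delta(z)$ in Section~\ref{app:approx}
\STATE Set $G=(\hat a+\hat\lambda\hat\Delta)\nabla l(\theta_t,\xi)$ and $\theta_{t+1}=\Pi_\Theta(\theta_t-\gamma_tG)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg} has batch size $O(K\nu+M_1)$ and is $\eps$-accurate, with
\[
\log\Lambda=O(K\nu^{3/2}+n^2/M_1).
\]
If Assumption~\ref{asm} holds, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then $\liminf_tR(\theta_t)\le R^*+\eps$ almost surely.
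\end{proposition}

\section{Theoretical Analysis}\label{sec:analysis}

We begin with exact rules. Let $d=1$, and suppose that the losses at the current $\theta$ lie in a finite set $\mathcal Z=\{z_1,\dots,z_m\}$ with $m\ge2$. Put
\[
p_i=\Prb(l=z_i),\qquad y_i=\E[\nabla l\,;\,l=z_i].
\]
A worst-case distribution multiplies the probability of each example with loss $z_i$ by a ratio $W_i(p)\ge0$, where $W(p)\cdot p=1$. The full-batch gradient is
\[
\nabla R=W(p)\cdot y .
\]
If the worst case is not unique we fix a measurable choice of $W$, and $\nabla R$ is then a subgradient. The next theorem applies to every ambiguity set whose worst case has this form. Polynomials in $p$ are understood on the affine space $\sum_ip_i=1$.

Consider rules that use the sampled losses and gradients. Call such a rule \emph{exact on $\mathcal Z$} if, for every finite $\Gamma\subset\Reals$ with $|\Gamma|\ge2$, we have $\bar G\,\nabla R>0$ for Lebesgue almost every distribution of $(l,\nabla l)$ on $\mathcal Z\times\Gamma$. In higher dimensions, applying an exact rule to each coordinate gives a mean update with positive inner product with $\nabla R$.

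\begin{theorem}\label{thm:class}
The following are equivalent.
\begin{itemize}
\item[(i)] Some rule with a finite batch size is exact on $\mathcal Z$.
\item[(ii)] There are a real polynomial $F(p,\tau)$ and a vector $V(p,\tau)$ of real rational functions such that, for almost every $p$, the polynomial $F(p,\cdot)$ has exactly one real root $\tau(p)$, and $W(p)=V(p,\tau(p))$.
\end{itemize}
When they hold, there is an irreducible polynomial $\Psi(p,y)$ with the sign of $W(p)\cdot y$ almost everywhere, and the least batch size of an exact rule is $\deg\Psi$. An exact reweighting rule exists if and only if $W$ is almost everywhere equal to a rational function of $p$.
\end{theorem}

An unbiased rule exists only when $W$ is a polynomial. Rescaling enlarges this class to rational functions, and nonlinear rules add algebraic functions such as cube roots. Square roots are excluded, because the second real branch would reverse the mean update on other datasets.

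Next we turn to the divergences considered by \citet{gs20}. Write $\phi'(\infty)=\lim_{s\to\infty}\phi(s)/s$. If $\rho\ge\phi(0)+\phi'(\infty)$, the ball contains every reweighting of the data. Every smaller radius defeats every rule.

\begin{theorem}\label{thm:phi}
Let $\phi$ be finite and strictly convex on $(0,\infty)$, with $\phi(0)=\phi(0+)$, and let $0<\rho<\phi(0)+\phi'(\infty)$. For each $M$ there is a finite family of equally weighted datasets of a common size, with affine losses on $\Theta=[-1,1]$, such that the following holds for every $M$-batch rule, with or without replacement.
\begin{itemize}
\item[(a)] On one of the datasets, $\theta=0$ is not a minimizer, and the mean step at $0$ is zero or points away from the minimizers.
\item[(b)] If $G$ is bounded and $\bar G$ is continuous in $\theta$, then there are a dataset in the family, a starting point and constants $c,C>0$ such that, for all deterministic step sizes $\gamma_t\ge0$,
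\[
\Prb\big(R(\theta_t)\ge R^*+c\ \text{ for all }t\big)\ \ge\ 1-C\sum_t\gamma_t^2 .
\]
\end{itemize}
\end{theorem}

Since exactness fails for the standard formulations, we ask how close a fixed batch can come.

\begin{theorem}\label{thm:cvar}
For CVaR at a fixed level $\alpha\in(0,1/2]$ there are $c,C>0$ such that, for all small $\eps$ and all $\Lambda\in[4\eps^{-2},\infty]$,
\[
c\ \le\ \frac{M^*(\eps,\Lambda)}{\max\{\eps^{-1/2},\ \eps^{-2}(\log\Lambda)^{-3}\}}\ \le\ C\log^9(1/\eps).
\]
Moreover, $c\,\eps^{-1/2}\le M^*(\eps,\infty)\le C\eps^{-1/2}\log(1/\eps)$.
\end{theorem}

Thus the best accuracy at batch size $M$ is about $M^{-2}$, whereas the plug-in bias is $M^{-1/2}$. This is also beyond what a better estimate of the objective can guarantee. For losses in $\{0,1\}$, the mean of any batch objective is a polynomial approximation of $\min\{p/\alpha,1\}$, and by Bernstein's theorem on $|x|$ its uniform error is at least $c/M$.

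The gain is paid for in noise. If $\Lambda$ is polynomial in $1/\eps$, no rule improves on the batch size of \citet{levy} by more than a factor $O(\log^3(1/\eps))$. This applies to the largest batch of every multi-level estimator. The proof also shows that, for $\alpha=1/2$ and even $N$, a rule that moves toward the solution from every non-optimal point on all datasets of size $N$ needs $M\ge\lfloor(N-2)/4\rfloor$. The $\chi^2$ ball has a similar barrier.

\begin{theorem}\label{thm:chi}
For the $\chi^2$ ball of a fixed radius $\rho>0$ there is $c>0$ such that, for all small $\eps$ and all $\Lambda\in[e,\infty]$,
\[
M^*(\eps,\Lambda)\ge c\max\{\eps^{-1/4},\ \eps^{-2}(\log\Lambda)^{-7}\}.
\]
\end{theorem}

For polynomial $\Lambda$ this matches the plug-in batch size $O(\eps^{-2}\log(1/\eps))$ up to logarithms.

Finally, we allow the algorithm to keep auxiliary variables, such as Lagrange multipliers, running averages of the losses, or quantile estimates. Two multipliers suffice to express the worst case over a $\phi$-divergence ball whose constraint is binding, so the preceding lower bounds do not apply to dual methods. For spectral sets an obstruction remains.

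An \emph{$(M,k)$-scheme} on $\mathcal Z$ consists of an $M$-batch reweighting rule $G_a$ for each $a\in\Reals^k$, and a continuous map $p\mapsto a(p)$ on the open simplex. We require that $G_{a(p)}$ have mean $c(p)\nabla R$, with $c(p)>0$, for every $p$ and all gradients. Here $a(p)$ is the value at which the auxiliary variables settle. We place no restriction on how it is computed. Continuity prevents many numbers from being packed into the digits of one.

\begin{theorem}\label{thm:mem}
Let $M\ge1$ and $k\ge0$. The spectral set with distortion $f$ has an $(M,k)$-scheme on every finite $\mathcal Z$ if and only if $f$ is piecewise polynomial of degree at most $M$, with at most $k$ knots in $(0,1)$. In that case one can take $c(p)=1$, and each coordinate of $a(p)$ is a quantile of an observable random variable.
\end{theorem}

The two resources therefore cannot be exchanged. No batch size replaces a missing variable, and no finite memory lowers the batch size.

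\section{Examples}\label{sec:ex}

\subsection{Exact Rules Without Memory}

Let $\mu(\theta)$ be the mean loss, and let $S_j(\theta)$ be the expected maximum of $j$ independent losses minus $\mu(\theta)$. Consider
\[
R=\mu+\tfrac12\,(S_2^3+S_3^3)^{1/3}.
\]
This is the maximum of $\mu+(aS_2+bS_3)/2$ over $a,b\ge0$ with $a^{3/2}+b^{3/2}\le1$. Each of these functions is a spectral risk, so $R$ has the form \eqref{drl}. A sum $x+x'$ has the sign of $x^3+x'^3$. Hence, unless all losses are equal, $\nabla R$ has the sign of
\[
8(\nabla\mu)^3(S_2^3+S_3^3)^2+(S_2^2\,\nabla S_2+S_3^2\,\nabla S_3)^3 .
\]
Both $S_j$ and $\nabla S_j$ have unbiased estimators from $j$ examples, so this expression has one from $27$ examples. For a loss equal to $1$ with probability $p$ and $0$ otherwise,
\[
R=p+\tfrac12\,p(1-p)\big(1+(2-p)^3\big)^{1/3},
\]
which is not rational. By Theorem~\ref{thm:class}, no reweighting rule of fixed size is exact, and by Proposition~\ref{prop:poly} no rule of fixed size is unbiased.

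\subsection{Spectral Sets}

Theorem~\ref{thm:mem} gives the following requirements.
\begin{center}
\begin{tabular}{l|l}
\hline
Distortion & Feasible pairs $(M,k)$\\ \hline
Mixture of CVaRs at $r$ distinct levels in $(0,1)$ & $M\ge1$, $k\ge r$\\
$1-(1-u)^r$, with $r\ge1$ an integer & $M\ge r$, $k\ge0$\\
$1-(1-u)^r$, with $r>1$ not an integer & none\\
$(1-e^{-ru})/(1-e^{-r})$, with $r>0$ & none\\ \hline
\end{tabular}
\end{center}
The last two rows help explain why exact stochastic methods for such risks, for example that of \citet{mehta}, keep information about every training example.

\subsection{Summary}

Whether a fixed batch can solve a DRL problem exactly is decided by the algebraic form of the worst-case distribution, and it cannot do so for any nontrivial strictly convex $\phi$-divergence ball. For CVaR and $\chi^2$, the plug-in batch size is nearly optimal among rules with polynomial noise. Algorithm~\ref{alg} shows that much smaller batches suffice for CVaR in principle. Its noise is then very large, as it must be, and we do not propose it as a practical method. The exponent of $M^*(\eps,\infty)$ for $\chi^2$ remains open.

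\appendix
\section{Algorithm and Analysis}

We first complete the description of Algorithm~\ref{alg} and then prove the results in the order stated.

\subsection{DRL Algorithm}\label{app:approx}

\paragraph{The polynomial $H$.} We use a Jackson kernel. Let $T_j$ be the Chebyshev polynomial of odd degree $j$, and let $X$ have density proportional to $(T_j(x/2)/x)^4$ on $[-2,2]$. We have $|T_j(x)|\le\min\{1,j|x|\}$ on $[-1,1]$, and $|T_j(x)|\ge 2j|x|/\pi$ for $|x|\le1/j$. It follows that $\E|X|=O(1/j)$. Choose $j=O(1/\delta)$ with $\E|X|\le\delta$, and set $H(u)=\E\min\{u,\alpha+X\}$. On $[-1,2]$ the derivative $H'(u)=\Prb(\alpha+X>u)$ is a polynomial with values in $[0,1]$, and $|H-f_\alpha|\le\delta$.

\paragraph{The rational function $\tilde f$.} Let $Q(x)=\prod_{i=0}^{\nu-1}(x+e^{-i/\sqrt\nu})$. \citet{newman} proves that, for $\nu\ge5$, the function
\[
r(x)=x\,\frac{Q(x)-Q(-x)}{Q(x)+Q(-x)}
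\]
is within $3e^{-\sqrt\nu}$ of $|x|$ on $[-1,1]$. Set $\tilde f(u)=(u+\alpha-r(u-\alpha))/2$ and $E(u)=Q(u-\alpha)+Q(\alpha-u)$. Since $Q$ has positive coefficients, $E\ge2Q(0)\ge\exp(-\nu^{3/2})$.

\paragraph{The estimate $\hat\Delta$.} Let $b_1,\dots,b_{M_1}$ be independent Bernoulli variables with mean $u$. Estimate $H'(u)$ by replacing each power $u^j$ with the average of $\prod_{i\in S}b_i$ over the sets $S$ of size $j$. This estimate equals
\[
\sum_j\frac{H^{(j+1)}(u)}{j!}\binom{M_1}{j}^{-1}\sum_{|S|=j}\prod_{i\in S}(b_i-u),
\]
whose terms are orthogonal. By V.~Markov's coefficient inequality, a polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$ has $j$-th coefficient at most $n^j/j!$ in absolute value. We apply this to $H'(u+\cdot)$, and use $\binom{M_1}{j}\ge(M_1/j)^j$ and $j^j\le e^jj!$. The second moment of the estimate is then at most
\begin{equation}\label{second}
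\sum_j\Big(\frac{n^j}{j!}\Big)^2\Big(\frac{j}{4M_1}\Big)^j\le\exp(n^2/M_1).
\end{equation}
To estimate $H[\Prb(Z>z),\Prb(Z\ge z)]$, draw $s$ uniformly from $[0,1]$. Let $b_i$ be $1$ if $Z_i>z$, be $0$ if $Z_i<z$, and be an independent Bernoulli variable with mean $s$ if $Z_i=z$. The term $H[u_k,v_k]$ is estimated in the same way, with $I_k$ in place of $\{z\}$. The difference of the two estimates is $\hat\Delta$.

\subsection{Proof of Proposition~\ref{prop:alg}}

\paragraph{Feasibility.} Let $d_k=f_\alpha(v_k)-f_\alpha(u_k)\in[0,m_k]$. The numerator of $a_k$ lies in $[d_k,d_k+4\eta]$. Therefore $a_k\in[0,1]$ and $|A_k-d_k|\le4\eta$. Since $\eta\le\delta$,
\begin{equation}\label{close}
\big|m_kH[u_k,v_k]-A_k\big|\le2\delta+4\eta\le6\delta .
\end{equation}
By the definition of $\lambda_k$, this gives $\lambda_km_kH[u_k,v_k]\le A_k$ and $\lambda_km_k(1-H[u_k,v_k])\le B_k$. As $H[\cdot,\cdot]\in[0,1]$, we conclude that $0\le w(Z)\le1$.

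For an atom $z$ of $Z$ we have $\Prb(Z=z)\,H[\Prb(Z>z),\Prb(Z\ge z)]=H(\Prb(Z\ge z))-H(\Prb(Z>z))$. These terms telescope over a bin, so $\E[w(Z);Z\in I_k]=A_k$. Since $\sum_kd_k=\alpha$, we obtain $\E w(Z)\le\alpha+4K\eta$.

Let $Z^*=l(\theta^*,\xi)$. Using $\alpha R^*=\int_0^1f_\alpha(\Prb(Z^*>t))\,dt$, we find
\begin{equation}\label{upper}
\E[w(Z)Z^*]\le\int_0^1\min\{\Prb(Z^*>t),\E w(Z)\}\,dt\le\alpha R^*+4K\eta .
\end{equation}

\paragraph{Near-optimality.} For $t$ in the interior of $I_k$, put $s=\Prb(Z>t)\in[u_k,v_k]$ and
\[
Y=\E[w(Z);Z\in I_k,Z>t],\qquad e(t)=f_\alpha(s)-f_\alpha(u_k)-Y .
\]
Then $\E[w(Z);Z>t]\ge f_\alpha(s)-e(t)-4K\eta$. Any weight function with values in $[0,1]$ and total mass $A_k$ on the bin has $Y\ge\max\{0,s-u_k-B_k\}$. Its deficit thus satisfies
\begin{equation}\label{crude}
e(t)\le\min\{A_k,B_k\}+4\eta .
\end{equation}
If $\alpha\notin(u_k,v_k)$, then $d_k\in\{0,m_k\}$, and \eqref{crude} gives $e(t)\le8\eta$.

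At most one bin has $\alpha\in(u_k,v_k)$. For that bin, write
\[
Y=(1-\lambda_k)\,a_k(s-u_k)+\lambda_k\big\{H(s)-H(u_k)+(a_k-H[u_k,v_k])(s-u_k)\big\}.
\]
By \eqref{close}, the expression in braces is at least $f_\alpha(s)-f_\alpha(u_k)-8\delta$. To the first term we apply \eqref{crude} with the constant weight $a_k$. Since $1-\lambda_k\le6\delta/(A_k+6\delta)+6\delta/(B_k+6\delta)$, we get
\[
e(t)\le(1-\lambda_k)\min\{A_k,B_k\}+4\eta+8\delta\le24\delta .
\]
Integration over $t$ gives $\E[w(Z)Z]\ge\alpha R(\theta)-12K\eta-24\delta/K$.

The blocks in Algorithm~\ref{alg} are independent, so $\bar G=D\,\E[w(Z)\nabla l]$. Convexity, $w\ge0$ and \eqref{upper} now yield
\begin{equation}\label{drift}
\langle\bar G(\theta),\theta-\theta^*\rangle\ge D\,\E[w(Z)(Z-Z^*)]\ge\alpha D\,\big(R(\theta)-R^*-\eps/2\big).
\end{equation}

\paragraph{Noise and convergence.} The lower bound on $E$ gives $D\ge\exp(-O(K\nu^{3/2}))$ for every dataset. The absolute values of the coefficients of $Da_k$ and $D\lambda_k$ sum to $\exp(O(K\nu))$. This sum bounds the estimates $\hat a$ and $\hat\lambda$ supplied by Proposition~\ref{prop:poly}. With \eqref{second} we obtain $\E\|G\|^2\le\exp(O(K\nu)+n^2/M_1)$. If $R(\theta)>R^*+\eps$, then \eqref{drift} gives $\|\bar G\|\ge\alpha D\eps/2$, which proves the bound on $\Lambda$.

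Finally,
\[
\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\gamma_t\langle G,\theta_t-\theta^*\rangle+\gamma_t^2\|G\|^2 .
\]
The rule is bounded, so the martingale $\sum_t\gamma_t\langle G-\bar G,\theta_t-\theta^*\rangle$ and the series $\sum_t\gamma_t^2\|G\|^2$ converge almost surely. If $R(\theta_t)>R^*+\eps$ for all large $t$, then \eqref{drift} would force $\|\theta_t-\theta^*\|^2\to-\infty$, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

Let $\K=\Reals(p)$ be the field of rational functions of $p$. A statement holds for \emph{generic} $p$ if it holds outside the zero set of some nonzero polynomial. We use two standard consequences of elimination theory. First, a squarefree element of $\K[y]$ remains squarefree when a generic value of $p$ is substituted. Second, among polynomials in $y$ of bounded degree, divisibility by some nonzero homogeneous linear form over the algebraic closure is expressed by polynomial equations in the coefficients.

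\paragraph{(i) implies (ii).} Take $\Gamma=\{-1,1\}$. The example $(z_i,\pm1)$ has probability $(p_i\pm y_i)/2$, so $y$ ranges over the box $|y_i|<p_i$. By Proposition~\ref{prop:poly}, the mean of an exact $M$-batch rule is a nonzero polynomial $h(p,y)$ of degree at most $M$.

By Fubini's theorem and continuity in $y$, for almost every $p$ the polynomial $h(p,\cdot)$ is nonzero and satisfies $h(p,y)\,W(p)\cdot y\ge0$ on the box. A polynomial changes sign across a hyperplane precisely when the corresponding linear form divides it to an odd power. Every hyperplane through the origin meets the box. Hence, for almost every $p$:
\begin{quote}
$(*)$\quad Up to scale, $W(p)\cdot y$ is the one and only real homogeneous linear form that divides $h(p,\cdot)$ to an odd power.
\end{quote}

Factor $h=\prod_jh_j^{e_j}$ into distinct irreducibles in $\Reals[p,y]$. By Gauss's lemma, those involving $y$ remain irreducible and distinct in $\K[y]$. Thus $\prod_jh_j(p,\cdot)$ is squarefree for generic $p$. By $(*)$, there is a $j$ with $e_j$ odd such that $W(p)\cdot y$ divides $h_j(p,\cdot)$ for all $p$ in a set $S$ of positive measure.

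A polynomial that vanishes on $S$ vanishes identically. So $h_j$ has a factor $U\cdot y$ over the algebraic closure of $\K$. Normalize one coordinate of $U$ to be $1$. Let $\tau$ be a primitive element of $\K(U)$, let $F(p,\tau)$ be its minimal polynomial with denominators cleared, and write $U=U(p,\tau)$. The conjugates of $U\cdot y$ are pairwise nonproportional and divide $h_j$, and their product lies in $\K[y]$. By irreducibility,
\begin{equation}\label{norm}
h_j(p,y)=c(p)\prod_{\tau:\,F(p,\tau)=0}U(p,\tau)\cdot y
\end{equation}
for some $c\in\K$. This identity remains valid at generic values of $p$.

At such values the factors in \eqref{norm} are distinct. Complex conjugate roots give complex conjugate factors, so a factor is real if and only if its root is real. Each factor has the odd multiplicity $e_j$ in $h(p,\cdot)$. By $(*)$, $F(p,\cdot)$ has at most one real root for almost every $p$, and it has exactly one for almost every $p\in S$. Its degree is therefore odd. Hence it has exactly one real root $\tau(p)$ for almost every $p$ in the whole simplex. By $(*)$ again, $U(p,\tau(p))$ is proportional to $W(p)$. Thus (ii) holds with $V=U/(U\cdot p)$.

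\paragraph{(ii) implies (i).} Replace $F$ by its squarefree part over $\K$. It then has exactly one real root, which is simple, for almost every $p$, so its degree is odd. Some irreducible factor has odd degree, and the real root must belong to that factor. We may therefore assume that $F$ is irreducible.

The norm of $V\cdot y$ from $\K(\tau)$ to $\K$ is a $\K$-multiple of a power $\Psi^e$ of an irreducible polynomial $\Psi\in\Reals[p,y]$. The exponent $e$ divides the degree of $F$, so it is odd. For almost every $p$ this norm equals
\[
\big(W(p)\cdot y\big)\prod_{F(p,\tau)=0,\ \mathrm{Im}\,\tau>0}|V(p,\tau)\cdot y|^2 .
\]
Hence $\Psi(p,y)$ has almost everywhere the sign of $\sigma(p)\,W(p)\cdot y$, for some $\sigma(p)\in\{-1,1\}$.

We claim that $\sigma$ is constant almost everywhere. Let $B$ be the set of $p$ for which $\Psi(p,\cdot)\equiv0$. The coefficients of $\Psi$ as a polynomial in $y$ have no common factor, so $B$ is an algebraic set of codimension at least two. Its complement $\Omega$ in the open simplex is therefore connected. Let $\Omega_\pm$ consist of the $p\in\Omega$ with $\pm\Psi(p,y)\ge0$ for all $y\ge0$. These two sets are disjoint and closed in $\Omega$. Since $W\ge0$, their union contains almost every $p$, and so equals $\Omega$. One of them is thus empty, which proves the claim.

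After a change of sign, $\Psi$ has the sign of $W(p)\cdot y$ almost everywhere. The $p_i$ and $y_i$ are expectations, so Proposition~\ref{prop:poly} gives a rule of batch size $\deg\Psi$ with mean $\Psi(p,y)$. When $|\Gamma|\ge2$, the linear map from distributions on $\mathcal Z\times\Gamma$ to $(p,y)$ has full rank. Preimages of null sets are then null, and the rule is exact.

\paragraph{The remaining claims.} For any exact $M$-batch rule, the polynomials $h_j(p,\cdot)$ and $\Psi(p,\cdot)$ share the factor $W(p)\cdot y$ on a set of positive measure. Both $h_j$ and $\Psi$ are irreducible, so they are proportional, and $M\ge\deg\Psi$. The mean of a reweighting rule is $U(p)\cdot y$ with $U$ polynomial, so exactness forces $W=U/(U\cdot p)$ almost everywhere. Conversely, if $W$ is rational, multiply $W(p)\cdot y$ by the square of a common denominator. Proposition~\ref{prop:poly} then gives an exact reweighting rule. \qed

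\subsection{Proof of Theorem~\ref{thm:phi}}

The following lemma uses the differentiation argument of \citet{llps}.

\begin{lemma}\label{lem:span}
Let $\psi$ be continuous on an open interval $J$, let $I$ be a nondegenerate interval, and let $O$ be an open set of pairs $(b,\beta)$ with $\beta>0$ and $b+\beta I\subset J$. If the functions $x\mapsto\psi(b+\beta x)$ on $I$, for $(b,\beta)\in O$, span a finite-dimensional space, then $\psi$ is a polynomial on each interval $b+\beta I$.
\end{lemma}

\begin{proof}
Let the span $\mathcal V$ have dimension $r$. It is closed under pointwise limits. Fix a point of $O$, and let $\tilde\psi$ be the convolution of $\psi$ with a smooth kernel of small support. Then $\tilde\psi(b+\beta x)\in\mathcal V$ for all $(b,\beta)$ near that point. Differentiating $r$ times in $b$ and $\beta$ shows that $x^j\tilde\psi^{(r)}(b+\beta x)\in\mathcal V$ for $j=0,\dots,r$. These $r+1$ functions are linearly dependent, which forces $\tilde\psi^{(r)}=0$ on $b+\beta I$. Now let the support of the kernel shrink.
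\end{proof}

For $t<\phi'(\infty)$, let $\psi(t)$ be the maximizer of $tw-\phi(w)$ over $w\ge0$. By strict convexity it is unique, continuous and nondecreasing in $t$. Suppose that a dataset with losses $Z$, and a pair $(b,\beta)$ with $\beta>0$, satisfy
\begin{equation}\label{kkt}
\E\,\psi(b+\beta Z)=1,\qquad \E\,\phi(\psi(b+\beta Z))=\rho .
\end{equation}
Then $\psi(b+\beta Z)$ is the unique worst-case likelihood ratio, because it is feasible with equality and uniquely maximizes the Lagrangian.

\paragraph{A family of large rank.} As $w_1\downarrow0$ and $w_3\uparrow\infty$, the height at $1$ of the chord of $\phi$ from $w_1$ to $w_3$ tends to $\phi(0)+\phi'(\infty)$. We can thus choose $0<w_1<w_2=1<w_3$ so that $(1,\rho)$ is interior to the triangle with vertices $(w_i,\phi(w_i))$. Take $z_i\in\partial\phi(w_i)$, so that $\psi(z_i)=w_i$. For $(b,\beta)$ in a small neighborhood $O$ of $(0,1)$, the point $(1,\rho)$ remains interior when each $w_i$ is replaced by $\psi(b+\beta z_i)$.

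On $I=(-\infty,z_3]$ the function $\psi$ is bounded and not constant, so it is not a polynomial. Let $r=\binom{M+2}{2}+1$. By Lemma~\ref{lem:span}, there are $(b_j,\beta_j)\in O$ and $x_i\in I$, for $1\le i,j\le r$, such that the matrix $(\psi(b_j+\beta_jx_i))_{j,i}$ is invertible.

Dataset $j$ has $r$ test examples with losses $x_i+g_i\theta$, each of the same small rational mass, and three examples with the constant losses $z_1,z_2,z_3$. If the test mass is small enough, the triangle property gives positive masses $p^{(j)}\in\Reals^3$ for the last three examples such that the total mass is $1$ and \eqref{kkt} holds at $\theta=0$ with $(b_j,\beta_j)$. By Danskin's theorem, the derivative $R_j'(0)$ of its robust loss equals the test mass times $\sum_i\psi(b_j+\beta_jx_i)g_i$. So each of the $2^r$ sign patterns of $(R_j'(0))_j$ is produced by some $g$.

Fix one $g$ for each pattern. For a small $\theta'>0$, each $R_j$ satisfies $R_j(\theta')>R_j(2\theta')$ if its sign is negative, and $R_j(-\theta')>R_j(-2\theta')$ if its sign is positive. By convexity, $R_j$ is then strictly monotone on $[-\theta',\theta']$ with the prescribed sign, and has no minimizer there. The robust loss is concave in the masses, and hence continuous where they are positive. These finitely many strict inequalities therefore persist when the $p^{(j)}$ are replaced by nearby rational vectors with the same sum. We obtain equally weighted datasets of a common size $N\ge M$.

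\paragraph{Part (a).} The $r$ points $p^{(j)}$ lie in a plane, on which the polynomials of degree at most $M$ form a space of dimension $r-1$. So there is a vector $c\ne0$ with $\sum_jc_jh(p^{(j)})=0$ for every such polynomial $h$. Choose $g$ so that the slope of $R_j$ has the sign of $c_j$ whenever $c_j\ne0$. This fixes the family. By Proposition~\ref{prop:poly}, the means $\bar G_j$ of any rule satisfy
\begin{equation}\label{dep}
\sum_jc_j\bar G_j(\theta)=0\qquad\text{for all }\theta .
\end{equation}
At $\theta=0$, some $j$ with $c_j\neq0$ has $c_j\bar G_j(0)\le0$, which proves (a).

\paragraph{Part (b).} Either some $c_j\bar G_j$ is negative at a point of $(-\theta',\theta')$, or by \eqref{dep} all of them vanish on that interval. In both cases, continuity gives a $j$ with $c_j\ne0$ and an interval $[\theta_a,\theta_b]\subset(-\theta',\theta')$ of length $\omega>0$ on which $c_j\bar G_j\le0$. By symmetry assume $c_j<0$. The minimizers then lie to the right of $\theta'$, and $\bar G_j\ge0$ on $[\theta_a,\theta_b]$.

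Start at $\theta_a$. We may assume $\gamma_t|G|\le\omega/2$ for all $t$, since otherwise the claim is vacuous for a suitable $C$. Suppose that the iterates pass $\theta_b$, and consider the steps after their last previous visit to $[-1,\theta_a]$. The first step covers at most $\omega/2$, and the others have nonpositive conditional means. So the martingale $\sum_{s\le t}\gamma_s(G-\bar G_j(\theta_s))$ changes by at least $\omega/2$. By Kolmogorov's inequality this has probability at most $C\sum_t\gamma_t^2$. Otherwise $R_j(\theta_t)\ge R_j(\theta')>R^*$ for all $t$. \qed

\subsection{Proof of Theorem~\ref{thm:cvar}}

Both quantitative lower bounds rest on the fact that a batch statistic whose mean changes sign often, over nearby datasets, must be very noisy.

\begin{lemma}\label{lem:alt}
Let $P_s=P+sQ$, where $Q$ is a signed measure of total mass zero on the support of $P$, and put $\mathcal I=\sum_\xi Q(\xi)^2/P(\xi)$. Let $h(s)$ be the mean of a real-valued $M$-batch statistic $G$ under $P_s$. Suppose that $h$ takes nonzero values of alternating sign along a monotone sequence $0=s_0,s_1,\dots,s_L$ with $|s_L|\le r$. Then $M\ge L$. If also $\E_PG^2\le e^Lh(0)^2$, then
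\[
M\ge\frac{L}{e^2\,\mathcal I\,r^2}.
\]
\end{lemma}

\begin{proof}
The nonzero polynomial $h$ has degree at most $M$ and at least $L$ zeros in $(-r,r)$, so $M\ge L$. For complex $s$ we have $\E_P|dP_s/dP|^2=1+\mathcal I|s|^2$. By the Cauchy--Schwarz inequality,
\[
|h(s)|^2\le\E_PG^2\,\exp(M\mathcal I|s|^2).
\]
Put $r_0^2=L/(M\mathcal I)$. If $r\ge r_0$, the claim is immediate. Otherwise Jensen's formula on the circle $|s|=r_0$ gives
\[
h(0)^2\le(r/r_0)^{2L}e^L\,\E_PG^2\le(er/r_0)^{2L}h(0)^2 .
\]
Hence $er\ge r_0$, which is the claim.
\end{proof}

\paragraph{Lower bound.} Let $L\ge1$ be an integer with $48L^2\eps\le1$, and put $\mu=8\alpha L\eps$, so that $(2L+1)\mu\le\alpha/2$. On $\Theta=[-1/4,1/4]$, take test examples with losses
\[
\frac34-\frac{i}{2L}+(-1)^i\theta,\qquad i=0,\dots,L .
\]
Example $0$ has mass $\mu$, and the others have mass $2\mu$. Dataset $j\in\{0,\dots,L\}$ also gives mass $\alpha-(2j+1)\mu$ to the constant loss $1$, and the remaining mass to the constant loss $0$. Assumption~\ref{asm} holds.

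For $|\theta|\le1/(4L)$ the order of the losses does not change. The top $\alpha$ fraction of dataset $j$ consists of the constant loss $1$ and the test examples $0,\dots,j$. Its CVaR is therefore linear on this interval, with slope $(-1)^j\mu/\alpha$. Thus $R(0)-R^*\ge\mu/(4\alpha L)=2\eps$, and an $\eps$-accurate rule has $(-1)^j\bar G(0)>0$ on dataset $j$.

The datasets lie on a line through dataset $0$, along which mass moves between the two constant losses. In dataset $0$ both have mass at least $\alpha/2$. Lemma~\ref{lem:alt} thus applies with $\mathcal I\le4/\alpha$ and $r=2L\mu$. It gives $M\ge L$, and
\[
M\ge\frac1{1024\,e^2\alpha\,\eps^2L^3}\qquad\text{if }L\ge\log\Lambda .
\]
For the first bound take $L=\lfloor(48\eps)^{-1/2}\rfloor$. For the second take $L=\lceil\log\Lambda\rceil$, if this is admissible. If it is not, then $\eps^{-2}(\log\Lambda)^{-3}=O(\eps^{-1/2})$ and the first bound suffices.

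With $\alpha=1/2$, $\mu=1/N$ and $L=\lfloor(N-2)/4\rfloor$, the same sign changes and Proposition~\ref{prop:poly} give the statement about datasets of size $N$.

\paragraph{Upper bound.} In Proposition~\ref{prop:alg} we have $\nu=O(\log^2(1/\eps))$ and $n=O(1/(\eps K))$. For $\Lambda=\infty$, take $K=\lceil\eps^{-1/2}/\log(1/\eps)\rceil$ and $M_1=n$. The batch size is $O(\eps^{-1/2}\log(1/\eps))$.

For finite $\Lambda$, let
\[
K=\min\big\{\lfloor c'\log\Lambda/\log^3(1/\eps)\rfloor,\ \lfloor\eps^{-1/2}\rfloor\big\}
\]
with a small constant $c'$. If $K\ge1$, take $M_1=n+\lceil n^2/K\rceil$. The noise ratio is then at most $\Lambda$, and the batch size is $O(K\nu+\eps^{-2}K^{-3})$, as required.

If $K=0$, use the plug-in rule with $M=O(\eps^{-2})$. By \citet[Proposition 1]{levy}, its mean is a subgradient of a convex function lying between $R-\eps/2$ and $R$. Hence $\langle\bar G,\theta-\theta^*\rangle>\eps/2$ whenever $R(\theta)>R^*+\eps$. Since $\|G\|\le1$, its noise ratio is at most $4\eps^{-2}$. Here $\log\Lambda=O(\log^3(1/\eps))$, so this batch size is within the stated bound. \qed

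\subsection{Proof of Theorem~\ref{thm:chi}}

Let $\kappa=\sqrt{1+\rho}$, and let $\|\cdot\|_2$ denote the norm of $L^2(P_b)$. Feasible likelihood ratios have $\|w\|_2\le\kappa$. So for every threshold $x$,
\begin{equation}\label{dual}
R(\theta)\le x+\kappa\,\|(l(\theta,\xi)-x)_+\|_2 .
\end{equation}
With $Z=l(0,\xi)$, equality holds at $\theta=0$ if
\begin{equation}\label{thr}
\kappa\,\E(Z-x)_+=\|(Z-x)_+\|_2>0,
\end{equation}
because the ratio proportional to $(Z-x)_+$ is then feasible and attains the bound.

Fix $b\in(0,1/2)$ with $\kappa(1-b)^2>1$. For an integer $L\ge1$, put
\[
m=b/(L+1),\qquad\sigma=512\,\eps/m^4 .
\]
We require $\sigma$ to be below a small constant depending on $\rho$. This holds for $L\le c\,\eps^{-1/4}$. Let $P_0$ give mass $1-b$ to the constant loss $\sigma$, and mass $m$ to each test loss $im\sigma+g_i\theta$, for $i=1,\dots,L+1$. Choose $g$ so that the piecewise linear function
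\[
\Phi(x)=\sum_img_i\,(im\sigma-x)_+
\]
equals $(-1)^jm^2\sigma/4$ at $x_j=jm\sigma$, for $j=0,\dots,L$. Taking second differences shows that $|g_i|\le1$. Let $P_s$ be the mixture of $P_0$, with weight $1-s$, and the constant loss $1/2$, with weight $s$. On $\Theta=[-1/4,1/4]$, Assumption~\ref{asm} holds after $1/4$ is added to every loss, which does not affect the argument.

For $x\in[0,b\sigma]$, the function $s\mapsto\kappa^2(\E(Z-x)_+)^2-\E(Z-x)_+^2$ is a convex quadratic. At $s=0$ it is at least $(\kappa^2(1-b)^4-1)\sigma^2>0$. Put $\bar s=65\kappa^2\sigma^2$, which is at most $\sigma$ when $\sigma$ is small. For $s\le\bar s$ we have $\E(Z-x)_+\le2\sigma$ and $\E(Z-x)_+^2\ge s/16$, so the quadratic is negative at $\bar s$. Thus \eqref{thr} holds at a unique $s(x)\in(0,\bar s)$, and $s(x)$ is continuous.

Under $P_{s(x)}$, the point $x$ minimizes the right side of \eqref{dual} at $\theta=0$. That side is strictly convex in $x<\sigma$, since two distinct loss values exceed $x$. Hence $s(\cdot)$ is injective, and so monotone. Write $s_j=s(x_j)$.

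We now use $(u+t)_+^2\le u_+^2+2u_+t+t^2$ and the concavity of the square root in \eqref{dual}. For the dataset $P_{s_j}$ this gives
\[
R(\theta)\le R(0)+\frac{2\theta(1-s_j)\Phi(x_j)+\theta^2}{2\,\E(Z-x_j)_+}.
\]
At $\theta=-(1-s_j)\Phi(x_j)$, the decrease is at least $\Phi(x_j)^2/(16\sigma)=m^4\sigma/256=2\eps$. An $\eps$-accurate rule therefore has $(-1)^j\bar G(0)>0$ under $P_{s_j}$.

Apply Lemma~\ref{lem:alt} with base point $s_*=\max_js_j$. We have $r=s_*$ and $\mathcal I=1/(s_*(1-s_*))$, so $\mathcal Ir^2\le2\bar s=O(\eps^2L^8)$. We obtain $M\ge L$, and $M\ge c\,\eps^{-2}L^{-7}$ if $L\ge\log\Lambda$. Choosing $L$ as in the previous proof, now subject to $L\le c\,\eps^{-1/4}$, gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:mem}}

We need a standard consequence of Lebesgue's covering theorem. That theorem states that if finitely many open sets cover $[0,1]^{k+1}$ and none meets two opposite faces, then some point lies in $k+2$ of them.

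\begin{lemma}\label{lem:fiber}
Every continuous map $a:[0,1]^{k+1}\to\Reals^k$ has a fiber whose projection on some coordinate is all of $[0,1]$.
\end{lemma}

\begin{proof}
Cover $\Reals^k$ by open sets of diameter at most $1/i$, with no point in more than $k+1$ of them. The connected components of their preimages form an open cover of the cube with the same multiplicity bound. Pass to a finite subcover. By Lebesgue's theorem, one member meets two opposite faces. Being connected, it projects onto $[0,1]$ in that coordinate. Along a subsequence of $i\to\infty$, the coordinate is fixed and the images of these members converge to a point $a_0$. By compactness, the fiber over $a_0$ has the stated property.
\end{proof}

List the loss values in decreasing order, and let $u_i=p_1+\dots+p_i$. The worst-case distribution gives the first $i$ values total mass $f(u_i)$. For fixed $a$, the mean of $G_a$ is $U(p)\cdot y$, where $U$ is a polynomial of degree at most $M-1$. On a fiber of $a(\cdot)$ we have $U=cW$. Therefore
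\begin{equation}\label{fiberpoly}
c(p)f(u_i)=\sum_{i'\le i}p_{i'}U_{i'}(p)
\end{equation}
agrees on the fiber with a polynomial of degree at most $M$.

\paragraph{Number of knots.} Call a point of $(0,1)$ singular if $f$ is not a polynomial on any neighborhood of it. Suppose that there are $k+1$ singular points $x_0,\dots,x_k$, and choose disjoint open intervals $J_j\subset(0,1)$ around them. Let $r=\binom{M+k+1}{k+1}+1$.

For each $j$ we construct affine maps $u_{j,1}<\dots<u_{j,r}$ from $[0,1]$ to $J_j$, with $u_{j,i}(0)<x_j<u_{j,i}(1)$, such that the functions $f\circ u_{j,i}$ are linearly independent. Given the first few, the admissible choices for the next map form a nonempty open set. Since $x_j$ is singular, Lemma~\ref{lem:span} shows that their compositions with $f$ span an infinite-dimensional space. So one of them is independent of those already chosen.

For $s\in[0,1]^{k+1}$, use the numbers $u_{j,i}(s_j)$ as the cumulative probabilities of a distribution on $(k+1)r+1$ loss values. The resulting $p(s)$ is positive and affine in $s$. By Lemma~\ref{lem:fiber}, $a(p(s))$ is constant on a set $X$ on which some coordinate $s_j$ takes every value in $[0,1]$. Since $c>0$, the $r$ functions $c(p(s))f(u_{j,i}(s_j))$ are linearly independent on $X$. By \eqref{fiberpoly}, they are restrictions of polynomials in $s$ of degree at most $M$, which form a space of dimension $r-1$. This is a contradiction. Hence there are at most $k$ singular points, and $f$ is a polynomial on each interval that they determine.

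\paragraph{Degree.} Suppose that $f$ is a polynomial of degree $q>M$ on an open interval $J\subset(0,1)$. The polynomials $s\mapsto f(u+v\cdot s)$, with $u\in J$ and $v\in\Reals^{k+1}$, span all polynomials in $s$ of degree at most $q$. Indeed, differentiating in $v$ at $v=0$ produces every monomial of degree $j\le q$, multiplied by $f^{(j)}(u)$. Choose a finite spanning family $(u_i,v_i)$, and perturb it so that the $u_i$ are distinct. For $s$ in a small cube, the numbers $u_i+v_i\cdot s$ stay in $J$ and keep their order. Use them as cumulative probabilities.

Lemma~\ref{lem:fiber} gives an infinite fiber $X$ in this cube. Let $\mathcal Q_j$ be the space of restrictions to $X$ of polynomials of degree at most $j$. By \eqref{fiberpoly}, $c\,\mathcal Q_q\subseteq\mathcal Q_M$, and so $\dim\mathcal Q_q\le\dim\mathcal Q_M$. Thus $\mathcal Q_{M+1}=\mathcal Q_M$. Multiplying repeatedly by coordinates gives $\mathcal Q_j=\mathcal Q_M$ for all $j>M$. This is impossible, because polynomials interpolate arbitrary values on finite subsets of the infinite set $X$.

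\paragraph{Sufficiency.} Let $f$ have knots $\alpha_1<\dots<\alpha_k$, adding knots if necessary, and polynomial pieces $f_0,\dots,f_k$ of degree at most $M$. To a sampled example with the $i$-th largest value in $\mathcal Z$, attach a variable $T$ drawn uniformly from $(i-1,i)$. Its distribution function $F_p$ is continuous, and strictly increasing on $[0,|\mathcal Z|]$. Let $a_j(p)=F_p^{-1}(\alpha_j)$. This is a quantile of $T$, and it is continuous in $p$.

Given $a$ and a batch, let $j$ be the number of coordinates of $a$ below $T_1$. The quantity $f_j'(F_p(T_1))$ is a polynomial of degree at most $M-1$ in the probability $F_p(T_1)$. Estimate it without bias from $T_2,\dots,T_M$, and let $G_a$ be this estimate times $\nabla l(\theta,\xi_1)$.

At $a=a(p)$, the mean weight given $T_1$ is $f'(F_p(T_1))$. Given that the first example has the $i$-th loss value, $F_p(T_1)$ is uniform on $(u_{i-1},u_i)$. Its mean weight is therefore $(f(u_i)-f(u_{i-1}))/p_i=W_i(p)$. Hence $G_{a(p)}$ has mean $\nabla R$. \qed

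\end{document}
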